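\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{{\rm H}}
\newcommand{\Sh}{\widehat{S}}

\title{A short proof of the Krylov relation behind\\ the map of contour integral-based eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contour integral-based eigensolvers build their subspaces from quadrature approximations $\Sh_k$ to the complex moments of a regular pencil $zB-A$.
Imakura, Du and Sakurai proved that $\Sh_k=C^k\Sh_0$ for $0\le k\le N-\eta$ when the $N$-point rule annihilates all polynomials of degree at most $N-2$.
Here $C$ is a matrix carrying the finite eigenvalues, and $\eta$ is the largest size of a Jordan block at infinity ($\eta=1$ if there is none).
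Their classification of these eigensolvers as projection methods rests on this relation.
In this paper, we derive it in full generality from one observation: $(zI-C)(zB-A)^{-1}B$ is a polynomial of degree less than $\eta$.
The proof takes a few lines and involves no computation with individual Jordan blocks.
It also gives the exact error of the recurrence $\Sh_k=C\Sh_{k-1}$ for an arbitrary rule.
\end{abstract}

\section{Introduction}
This paper concerns methods for the interior eigenvalue problem
\begin{equation}
  A{\bm x}=\lambda B{\bm x},\quad
  {\bm x}\in\mathbb{C}^n\setminus\{{\bm 0}\},\quad
  \lambda\in\Omega\subset\mathbb{C},
  \label{eq:gep}
\end{equation}
where $A,B\in\mathbb{C}^{n\times n}$ and the pencil $zB-A$ is regular, that is, $\det(zB-A)\not\equiv0$.
Contour integral-based eigensolvers integrate $z^k(zB-A)^{-1}BV$, for an input matrix $V\in\mathbb{C}^{n\times L}$, along the boundary of $\Omega$.
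What they actually compute are the approximated moments
\begin{equation}
  \Sh_k:=\sum_{j=1}^N\omega_jz_j^k(z_jB-A)^{-1}BV,\quad k=0,1,\dots,
  \label{eq:moments}
\end{equation}
with weights $\omega_j\in\mathbb{C}$ and points $z_j\in\mathbb{C}$ at which $z_jB-A$ is nonsingular.

The approach goes back to the Hankel-type method of Sakurai and Sugiura \cite{SS03}.
It was followed by a Rayleigh--Ritz version \cite{ST07}, the block SS--Hankel and block SS--RR methods \cite{ISN10,IS10}, Polizzi's FEAST eigensolver \cite{Pol09}, Beyn's method \cite{Bey12} and the block SS--Arnoldi method \cite{IDS14}.

Imakura, Du and Sakurai \cite{IDS15} showed that these are all projection methods and arranged them in a map.
Their main tool is Theorem~8 of \cite{IDS15}.
It says that if the rule annihilates the polynomials of degree at most $N-2$, then
\begin{equation}
  \Sh_k=C^k\Sh_0,\quad 0\le k\le N-\eta,
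  \label{eq:krylov}
\end{equation}
where $C$ and $\eta$ come from the Weierstrass canonical form (see Section~\ref{sec:canonical}).
For diagonalizable pencils, \eqref{eq:krylov} reduces to the scalar identity
$\sum_j\omega_jz_j^k/(z_j-\lambda)=\lambda^k\sum_j\omega_j/(z_j-\lambda)$ and was obtained in \cite{IDS16}.
The same identity is used for differential operators in \cite[Section~3.3]{IMT22}, with $B$ invertible and only simple poles in the resolvent.
Morikuni \cite{Mor20} treats Jordan blocks for a class of nonsquare pencils, but his moment formula concerns the exact integrals.

For approximated moments with arbitrary Jordan blocks and infinite eigenvalues, the only proof we know is the original one \cite[Section~3]{IDS15}.
It sets up a calculus of triangular Toeplitz matrices and proves a binomial identity for poles of higher order.
It then compares entries in each finite Jordan block, separately for zero and nonzero eigenvalues, and ends with a further computation for the infinite blocks.

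In this paper, we replace all of these steps by one multiplication.
The factor $zI-C$ cancels every finite pole of $(zB-A)^{-1}B$ at once, whatever its order or position, and the rule annihilates the polynomial that remains.
The ingredients are classical.
The resolvent of a regular pencil is routinely split into a strictly proper part and a polynomial part in the theory of descriptor systems \cite{Dai89}.
The removal of a regular part by integration or by suitable weights underlies \cite{Bey12,AKT14,XZHS16}.
Relation \eqref{eq:krylov} and the map are due to \cite{IDS15}; our contribution is the short proof, together with its by-products in Section~\ref{sec:error}.

Section~\ref{sec:methods} recalls the canonical form and the eigensolvers.
Section~\ref{sec:proof} contains the proof, which needs only Section~\ref{sec:canonical}.
Section~\ref{sec:map} recovers the map, Section~\ref{sec:error} examines the relation outside its hypotheses, and Section~\ref{sec:conclusions} concludes.

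We write $\mathcal{R}(X)$ for the range of $X$, $X\oplus Y$ for the block diagonal matrix with blocks $X$ and $Y$, and
$\mathcal{K}_M^\square(C,X):=\mathcal{R}([X,CX,\dots,C^{M-1}X])$ for a block Krylov subspace.
Zeroth powers equal $1$ or $I$, and empty sums vanish.

\section{Contour integral-based eigensolvers}
\label{sec:methods}

\subsection{The canonical form and the quadrature rule}
\label{sec:canonical}
The only result we quote is the following one \cite[Chapter~XII]{Gan59}.
It is already needed to define $C$ and $\eta$.

\begin{theorem}[Weierstrass]
\label{thm:weierstrass}
For a regular pencil $zB-A$, there are nonsingular matrices $\widetilde{P}$ and $Q$, a Jordan matrix $J$ and a nilpotent Jordan matrix $K$ with
\begin{equation}
  \widetilde{P}^\HH(zB-A)Q=(zI-J)\oplus(zK-I).
  \label{eq:weierstrass}
\end{equation}
Either of the two blocks may be absent.
\end{theorem}

Let $\eta$ be the least positive integer with $K^\eta=O$.
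This is the largest size of a Jordan block at infinity, and $\eta=1$ if there is no such block.
Partition $Q=[Q_{\rm f},Q_\infty]$ and $Q^{-\HH}=[\widetilde{Q}_{\rm f},\widetilde{Q}_\infty]$ as in \eqref{eq:weierstrass}, and put
\[
  C:=Q(J\oplus O)Q^{-1}=Q_{\rm f}J\widetilde{Q}_{\rm f}^\HH .
\]
In the notation of \cite{IDS15}, $Q_{\rm f}=Q_{1:r}$, $\widetilde{Q}_{\rm f}=\widetilde{Q}_{1:r}$ and $J=J_{1:r}$, so $C$ is the same matrix as there.

The hypothesis on the rule is
\begin{equation}
  \sum_{j=1}^N\omega_jz_j^k=0,\quad k=0,1,\dots,N-2.
  \label{eq:rule}
\end{equation}
By linearity, it gives $\sum_j\omega_jp(z_j)=O$ for every matrix polynomial $p$ of degree at most $N-2$.
The trapezoidal rule on a circle is an example.
In \cite{IDS15} it is also assumed that $\sum_j\omega_jz_j^{-1}\neq0$; we need this only to prove sharpness in Section~\ref{sec:error}.

\subsection{The reduced eigenvalue problems}
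\label{sec:algorithms}
This subsection is used only in Section~\ref{sec:map}.
For $M\ge1$, let
\[
  \Sh:=[\Sh_0,\Sh_1,\dots,\Sh_{M-1}],\quad
  \Sh_+:=[\Sh_1,\Sh_2,\dots,\Sh_M].
\]
A truncated SVD $(U_1,\Sigma_1,W_1)$ of a matrix $X$ consists of some leading singular triplets with positive singular values.
Thus $U_1^\HH U_1=I$ and $XW_1=U_1\Sigma_1$ hold exactly.

\paragraph{The block SS--RR method and the FEAST eigensolver.}
Both solve $X^\HH AX{\bm t}=\theta X^\HH BX{\bm t}$ and return $(\theta,X{\bm t})$.
The block SS--RR method takes $X=U_1$ from a truncated SVD of $\Sh$.
An iteration of FEAST takes $X=\Sh_0$, and the resulting vectors form the next $V$.

\paragraph{The block SS--Hankel method.}
For a second input matrix $\widetilde{V}\in\mathbb{C}^{n\times L}$, form
\[
  \widehat{H}:=[\widetilde{V}^\HH\Sh_{p+q}]_{p,q=0}^{M-1},\quad
  \widehat{H}^<:=[\widetilde{V}^\HH\Sh_{p+q+1}]_{p,q=0}^{M-1}.
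\]
With a truncated SVD of $\widehat{H}$, the method solves $U_1^\HH\widehat{H}^<W_1\Sigma_1^{-1}{\bm t}=\theta{\bm t}$ and returns $(\theta,\Sh W_1\Sigma_1^{-1}{\bm t})$.

\paragraph{The Beyn and block SS--Beyn methods.}
With a truncated SVD of $\Sh$, the block SS--Beyn method of \cite{IDS15} solves $U_1^\HH\Sh_+W_1\Sigma_1^{-1}{\bm t}=\theta{\bm t}$ and returns $(\theta,U_1{\bm t})$.
The Beyn method is the case $M=1$.

\paragraph{The block SS--Arnoldi method.}
Let $Y_j:=(z_jB-A)^{-1}BV$.
Start from a QR decomposition $\Sh_0=Z_1R$ and $\alpha_{1,j}:=R^{-1}$.
For $k=1,\dots,M$, form
\[
  \widetilde{Z}_k:=\sum_{j=1}^N\omega_jz_jY_j\alpha_{k,j},\quad
  H_{i,k}:=Z_i^\HH\widetilde{Z}_k\quad(i\le k).
\]
If $k<M$, continue with a QR decomposition and an update of the coefficients:
\[
  \widetilde{Z}_k-\sum_{i=1}^kZ_iH_{i,k}=Z_{k+1}H_{k+1,k},\quad
  \alpha_{k+1,j}:=\Big(z_j\alpha_{k,j}-\sum_{i=1}^k\alpha_{i,j}H_{i,k}\Big)H_{k+1,k}^{-1}.
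\]
The method returns $(\theta,Z{\bm t})$, where $Z:=[Z_1,\dots,Z_M]$ and $(\theta,{\bm t})$ is an eigenpair of the block Hessenberg matrix $H:=[H_{i,k}]_{i,k=1}^M$.
It breaks down if $R$ or one of these $H_{k+1,k}$ is singular.

\section{Properties of the approximated moments}
\label{sec:proof}

\begin{theorem}[{\cite[Theorem~8]{IDS15}}]
\label{thm:main}
Let $zB-A$ be regular and let the rule satisfy \eqref{eq:rule}.
Then $\Sh_k=C^k\Sh_0$ for every $V$ and every $k$ with $0\le k\le N-\eta$.
\end{theorem}

\begin{proof}
By \eqref{eq:weierstrass}, $\widetilde{P}^\HH BQ=I\oplus K$.
Hence, wherever $zB-A$ is nonsingular,
\begin{equation}
  (zB-A)^{-1}B=Q\big[(zI-J)^{-1}\oplus(zK-I)^{-1}K\big]Q^{-1}.
  \label{eq:resolvent}
\end{equation}
Multiply on the left by $zI-C=Q[(zI-J)\oplus zI]Q^{-1}$.
Since $K^\eta=O$, we have $(zK-I)^{-1}=-\sum_{i=0}^{\eta-1}z^iK^i$, and so
\begin{equation}
  (zI-C)(zB-A)^{-1}B=Q\Big[I\oplus\Big(-\sum_{i=1}^{\eta-1}z^iK^i\Big)\Big]Q^{-1}=:G(z),
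  \label{eq:key}
\end{equation}
a polynomial of degree at most $\eta-1$.
By \eqref{eq:moments} and \eqref{eq:key}, for $k\ge1$,
\begin{equation}
  \Sh_k-C\Sh_{k-1}=\sum_{j=1}^N\omega_jz_j^{k-1}G(z_j)V.
  \label{eq:step}
\end{equation}
If $k\le N-\eta$, then $z^{k-1}G(z)$ has degree at most $N-2$, and the sum vanishes by \eqref{eq:rule}.
Induction on $k$ completes the proof.
\end{proof}

The argument uses nothing about $J$, and nothing about $K$ except $K^\eta=O$.
This is why defective, zero and infinite eigenvalues need no separate treatment.

The original proof also produces a factorization of $\Sh_k$, and it is followed in \cite{IDS15} by a theorem relating $C$ to \eqref{eq:gep}.
We prove both, so that no part of that argument is needed later.

\begin{corollary}
\label{cor:factor}
Under the hypotheses of Theorem~\ref{thm:main}, for $0\le k\le N-\eta$,
\[
  \Sh_k=Q_{\rm f}J^kF\widetilde{Q}_{\rm f}^\HH V,\quad
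  F:=\sum_{j=1}^N\omega_j(z_jI-J)^{-1}.
\]
In particular, $\mathcal{R}(\Sh)=\mathcal{K}_M^\square(C,\Sh_0)\subset\mathcal{R}(Q_{\rm f})$ if $M-1\le N-\eta$.
\end{corollary}

\begin{proof}
The range of $k$ is empty unless $\eta\le N$.
In that case, \eqref{eq:rule} annihilates the second block of \eqref{eq:resolvent}, which is $-\sum_{i=0}^{\eta-2}z^iK^{i+1}$.
Hence $\Sh_0=Q_{\rm f}F\widetilde{Q}_{\rm f}^\HH V$.
Now use Theorem~\ref{thm:main} and $CQ_{\rm f}=Q_{\rm f}J$.
\end{proof}

\begin{theorem}[{\cite[Theorem~9]{IDS15}}]
\label{thm:equiv}
Let $zB-A$ be regular, $\lambda\in\mathbb{C}$ and ${\bm x}\in\mathbb{C}^n$.
Then $A{\bm x}=\lambda B{\bm x}$ if and only if
\begin{equation}
  C{\bm x}=\lambda{\bm x},\quad {\bm x}\in\mathcal{R}(Q_{\rm f}).
  \label{eq:sep}
\end{equation}
\end{theorem}

\begin{proof}
Write ${\bm x}=Q_{\rm f}{\bm y}+Q_\infty{\bm w}$.
By \eqref{eq:weierstrass}, $A{\bm x}=\lambda B{\bm x}$ means $J{\bm y}=\lambda{\bm y}$ and $(\lambda K-I){\bm w}={\bm 0}$.
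As $K$ is nilpotent, the second equation means ${\bm w}={\bm 0}$.
Since $CQ_{\rm f}=Q_{\rm f}J$ and $Q_{\rm f}$ has full column rank, the two conditions together are \eqref{eq:sep}.
\end{proof}

\section{The map of the eigensolvers}
\label{sec:map}
A projection method for $A{\bm x}=\lambda B{\bm x}$ returns pairs $(\theta,X{\bm t})$ with $\widetilde{X}^\HH(A-\theta B)X{\bm t}={\bm 0}$.
Here $\mathcal{R}(X)$ is the trial space and $\mathcal{R}(\widetilde{X})$ is the test space.
The method is of Rayleigh--Ritz type if $\widetilde{X}=X$, and of Petrov--Galerkin type in general.

By their definitions, the block SS--RR method and each FEAST iteration are Rayleigh--Ritz projections for \eqref{eq:gep}, for any quadrature rule.
The other methods turn out to be projections for \eqref{eq:sep}.
The following theorem collects the conclusions of \cite[Section~4]{IDS15}, whose derivation we follow.
The bounds on $M$ say that Theorem~\ref{thm:main} applies to every moment the method uses.
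The derivation in \cite{IDS15} needs them as well, although it does not always display them.

\begin{theorem}
\label{thm:map}
Let $zB-A$ be regular and let the rule satisfy \eqref{eq:rule}.
\begin{enumerate}
\item[(a)] If $2M-1\le N-\eta$, the block SS--Hankel method is a Petrov--Galerkin projection for \eqref{eq:sep}.
Its trial space is $\mathcal{R}(\Sh W_1)$ and its test space is $\mathcal{R}(\widetilde{S}U_1)$, where
$\widetilde{S}:=[\widetilde{V},C^\HH\widetilde{V},\dots,(C^\HH)^{M-1}\widetilde{V}]$.
\item[(b)] If $M\le N-\eta$, the block SS--Beyn method (the Beyn method when $M=1$) is the Rayleigh--Ritz projection for \eqref{eq:sep} on $\mathcal{R}(U_1)$.
\item[(c)] If $M\le N-\eta$ and there is no breakdown, the block SS--Arnoldi method is the block Arnoldi method for \eqref{eq:sep} on $\mathcal{K}_M^\square(C,\Sh_0)=\mathcal{R}(\Sh)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case the trial space lies in $\mathcal{R}(\Sh)$, and hence in $\mathcal{R}(Q_{\rm f})$ by Corollary~\ref{cor:factor}.

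(a) Theorem~\ref{thm:main} gives $\Sh_{p+q}=C^p\Sh_q$ and $\Sh_{p+q+1}=C^{p+1}\Sh_q$ for $0\le p,q\le M-1$.
Thus $\widehat{H}=\widetilde{S}^\HH\Sh$ and $\widehat{H}^<=\widetilde{S}^\HH C\Sh$.
For $X:=\Sh W_1\Sigma_1^{-1}$ and $\widetilde{X}:=\widetilde{S}U_1$, we obtain
\[
  \widetilde{X}^\HH X=U_1^\HH\widehat{H}W_1\Sigma_1^{-1}=I,\quad
  \widetilde{X}^\HH CX=U_1^\HH\widehat{H}^<W_1\Sigma_1^{-1}.
\]
The reduced problem is therefore $\widetilde{X}^\HH(C-\theta I)X{\bm t}={\bm 0}$.

(b) Theorem~\ref{thm:main} gives $\Sh_+=C\Sh$.
Since $\Sh W_1\Sigma_1^{-1}=U_1$, the reduced matrix equals $U_1^\HH CU_1$.

(c) Induction on $k$ in the defining recurrences shows that $Z_k=\sum_j\omega_jY_j\alpha_{k,j}$, and that $\alpha_{k,j}=\sum_{i=0}^{k-1}z_j^ia_{k,i}$ with matrices $a_{k,i}\in\mathbb{C}^{L\times L}$ independent of $j$.
Hence, for $k\le M$,
\[
  Z_k=\sum_{i=0}^{k-1}\Sh_ia_{k,i},\quad
  \widetilde{Z}_k=\sum_{i=0}^{k-1}\Sh_{i+1}a_{k,i}=CZ_k,
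\]
where the last equality is Theorem~\ref{thm:main}.
With $\widetilde{Z}_k=CZ_k$, the recurrences are those of the block Arnoldi process for $C$ started from $\Sh_0$.
\end{proof}

\section{Error of the relation for general rules and orders}
\label{sec:error}
Formula \eqref{eq:step} was obtained before \eqref{eq:rule} was used.
It therefore also describes what happens outside the hypotheses of Theorem~\ref{thm:main}.
Put $\tau_k:=\sum_j\omega_jz_j^k$, and write $G(z)=\sum_{i=0}^{\eta-1}z^iG_i$, so that
\[
  G_0=Q(I\oplus O)Q^{-1},\quad
  G_i=-Q(O\oplus K^i)Q^{-1}\quad(1\le i\le\eta-1).
\]

\begin{proposition}
\label{prop:error}
Let $zB-A$ be regular.
\begin{enumerate}
\item[(a)] For arbitrary weights, arbitrary points that are not eigenvalues, and all $k\ge1$,
\[
  \Sh_k-C\Sh_{k-1}=\sum_{i=0}^{\eta-1}\tau_{k-1+i}\,G_iV.
\]
\item[(b)] If \eqref{eq:rule} holds and $\mathcal{R}(V)\subset\mathcal{R}(Q_{\rm f})$, then $\Sh_k=C^k\Sh_0$ for $0\le k\le N-1$.
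\item[(c)] Suppose that \eqref{eq:rule} holds, all $z_j$ are nonzero, $\tau_{-1}\ne0$, $\eta\le N$ and $B\ne O$.
Then $\Sh_k\neq C^k\Sh_0$ at $k=N-\eta+1$ for all $V$ outside a proper subspace of $\mathbb{C}^{n\times L}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is \eqref{eq:step} with $G$ expanded.
In (b), $G_iV=O$ for $i\ge1$, so the right-hand side in (a) is $\tau_{k-1}G_0V$.
This vanishes for $1\le k\le N-1$.

For (c), take $k=N-\eta+1$.
By Theorem~\ref{thm:main}, part (a) and \eqref{eq:rule},
\[
  \Sh_k-C^k\Sh_0=\Sh_k-C\Sh_{k-1}=\tau_{N-1}G_{\eta-1}V.
\]
It remains to show that $\tau_{N-1}\ne0$ and $G_{\eta-1}\ne O$.
With $\varphi(z):=\prod_j(z-z_j)$, condition \eqref{eq:rule} gives
\[
  0=\sum_{j=1}^N\omega_j\frac{\varphi(z_j)}{z_j}=\tau_{N-1}+\varphi(0)\tau_{-1},
\]
so $\tau_{N-1}\neq0$.
If $\eta\ge2$, then $K^{\eta-1}\ne O$ by the minimality of $\eta$.
If $\eta=1$, then $I\oplus O=\widetilde{P}^\HH BQ\neq O$.
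In both cases $G_{\eta-1}\ne O$.
\end{proof}

Part (c) shows that the range of $k$ in \cite[Theorem~8]{IDS15} is sharp.
In particular, when there is no infinite eigenvalue, $\eta$ must be read as $1$ and not as $0$.
Part (b) applies to iterated methods.
If \eqref{eq:rule} holds and $\eta\le N$, then $\mathcal{R}(\Sh_0)\subset\mathcal{R}(Q_{\rm f})$ by Corollary~\ref{cor:factor}.
Once $V$ has been replaced by $\Sh_0$, the relation therefore holds up to $k=N-1$.

\section{Conclusions}
\label{sec:conclusions}
For a regular pencil and a rule satisfying \eqref{eq:rule}, the relation $\Sh_k=C^k\Sh_0$, $0\le k\le N-\eta$, follows from the polynomial identity \eqref{eq:key} and a count of degrees.
This proves the main theorem of \cite{IDS15} for arbitrary finite and infinite Jordan structure, and with it the interpretation of the eigensolvers as projection methods.
The same identity gives the exact error of the recurrence for other rules.
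All statements concern exact arithmetic, and we have not revisited the convergence estimates or the numerical experiments of \cite{IDS15}.

\end{document}
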